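# Attainability Theorems for Instance-Optimal Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graves–Lai bound assigns to each instance of a bandit or episodic reinforcement learning problem a constant $c$, such that every uniformly good algorithm has regret at least $(c-o(1))\log n$. General algorithms that match it assume a unique optimal decision, continuity of the optimal exploration scheme, or both. In this work, we determine when the bound can be attained without these assumptions. For every model class with finitely many decisions that is $\sigma$-compact in total variation, one algorithm attains the bound on all instances if and only if $c$ is a pointwise limit of continuous functions. We also characterize all attainable logarithmic regret guarantees. As a consequence, instance-optimal algorithms exist, with arbitrary ties, for every semialgebraic class of finite-outcome bandits or episodic MDPs. Our upper bound gives the same conclusion for nonparametric bandits with semialgebraic constraints on the means. In contrast, we construct a smooth one-parameter family of two-armed Bernoulli bandits for which no instance-optimal algorithm exists.

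## 1 Introduction

In structured decision problems, optimal decisions are often not unique. In an episodic MDP, for example, changing an optimal policy at a state it never visits produces another optimal policy. Ties affect what a learner must pay for. Every optimal decision supplies information at no cost, and the set of these decisions changes discontinuously with the instance.

The asymptotic price of learning is described by the lower bound of Graves and Lai [11], which generalizes that of Lai and Robbins [14]. Its constant $c(M)$ is the cost of the cheapest exploration that rules out every competitor of the true model $M$. An algorithm that attains $c(M)$ for every $M$ in a class is called *instance-optimal*. Such algorithms are known for many particular classes, and for general classes under regularity conditions [4, 9, 11, 21]. The recent general results assume that the optimal decision is unique. It has remained unclear whether these hypotheses reflect the proofs or the problem: does an instance-optimal algorithm always exist, and if not, when does it?

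In this work, we answer this question. The expected regret at a fixed horizon is continuous in the model. Hence, if $c$ is attained, it is a pointwise limit of continuous functions. We prove that, for $\sigma$-compact classes, this is the only obstruction. The result needs no uniqueness of optimal decisions or allocations, no bounds on likelihood ratios, and no bounds on covering numbers.

Our algorithm separates two scales. It provisionally ignores competitors under which its preferred decisions are nearly optimal, and it shrinks this tolerance far more slowly than its estimation error. Every fixed competitor is eventually taken into account. Competitors that only appear plausible because of estimation error are eliminated by sampling all of the optimal decisions, which is free.

The criterion holds for the usual parametric models and for a large family of nonparametric ones. It can also fail. For Bernoulli bandits whose means trace a compact curve, an instance-optimal algorithm exists whenever the curve is real-analytic, but need not exist when the curve is $C^\infty$.

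## 2 Preliminaries

Let $\mathsf O$ be a Polish space and let $C_b(\mathsf O)$ denote its bounded continuous real functions. We write $Pg:=\int g\,dP$. The Donsker–Varadhan formula [10, Lemma 1.4.3] states that $\mathrm{KL}(P\|Q)=\sup_{g\in C_b(\mathsf O)}\{Pg-\log Qe^g\}$. Thus $\mathrm{KL}$ is jointly lower semicontinuous in the weak topology. Shifting $g$ by constants gives

$$
\mathrm{KL}(P\|Q)=\sup\{Pg: Qe^g\le 1\}=\sup\{Pg: Qe^g<1\},\tag{1}
$$

with $g$ ranging over $C_b(\mathsf O)$.

A set is *$\sigma$-compact* if it is a countable union of compact sets, and $F_\sigma$ if it is a countable union of closed sets. In a $\sigma$-compact metrizable space, all $F_\sigma$ sets, including all open sets, are $\sigma$-compact.

### 2.1 Interactive Decision Making

Fix a finite set $\Pi$ of at least two *decisions* and a continuous *reward function* $r:\mathsf O\to\mathbb R$. A *model* is a tuple $M=(M_\pi)_{\pi\in\Pi}$ of Borel probability measures on $\mathsf O$, under each of which $r$ is $1$-sub-Gaussian about its mean. Its means, gaps, and optimal decisions are

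$$
\mu_M(\pi):=M_\pi r,\qquad \Delta_M(\pi):=\max\mu_M-\mu_M(\pi),\qquad \Pi^\star(M):=\{\pi:\Delta_M(\pi)=0\}.
$$

The learner knows a class $\mathcal M$ containing the true model $M$. In each round, it selects $\pi$ and observes an independent draw from $M_\pi$. In a bandit, the observation is the reward. In episodic reinforcement learning, $\pi$ is a policy, the observation is a trajectory, and $r$ is its suitably scaled return.

Unless stated otherwise, $\mathcal M$ carries the product weak topology, which is metrizable. The means and gaps are continuous in it (Lemma A.1). Sets that are compact in total variation (TV) are weakly compact.

If $N_\pi(n)$ counts the selections of $\pi$ in $n$ rounds, the *regret* is

$$
\mathrm{Reg}_n(M):=\sum_\pi\Delta_M(\pi)\,\mathbf E_M N_\pi(n).
$$

An algorithm is *uniformly good* if $\mathrm{Reg}_n(M)=o(n^p)$ for each $M\in\mathcal M$ and each $p>0$. Its *profile* is the function $M\mapsto\limsup_n\mathrm{Reg}_n(M)/\log n$. Our algorithms do not know $n$. Our lower bounds also apply to algorithms that do.

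### 2.2 The Graves–Lai Bound

The *alternatives* to $M$ are the models that agree with it on all of its optimal decisions but offer a better one:

$$
\mathrm{Alt}(M):=\{M'\in\mathcal M: M'_\pi=M_\pi\ \ \forall\pi\in\Pi^\star(M),\ \ \max\mu_{M'}>\max\mu_M\}.
$$

For an *allocation* $w\in(0,\infty)^\Pi$, let $D_w(M,M'):=\sum_\pi w_\pi\mathrm{KL}(M_\pi\|M'_\pi)$. The *Graves–Lai constant* is

$$
c(M):=\inf\{\langle w,\Delta_M\rangle: D_w(M,M')\ge1\ \ \forall M'\in\mathrm{Alt}(M)\}.\tag{2}
$$

It is finite, because sub-Gaussianity gives $\mathrm{KL}(M_\pi\|M'_\pi)\ge(\mu_M(\pi)-\mu_{M'}(\pi))^2/2$.

**Proposition 2.1** (Graves and Lai [11]). *Every uniformly good algorithm satisfies $\liminf_n\mathrm{Reg}_n(M)/\log n\ge c(M)$ for all $M\in\mathcal M$.*

Appendix A gives a proof in our setting. We call an algorithm *instance-optimal* if $\mathrm{Reg}_n(M)/\log n\to c(M)$ for all $M\in\mathcal M$.

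## 3 Attaining the Bound: Screening at Two Scales

In this section, we construct our algorithm. The main result, Theorem 3.2, applies to any target above $c$ that has the following property.

**Definition 3.1.** A function $\rho:\mathcal M\to[0,\infty]$ is *exhaustible* if $\{\rho<a\}$ is $\sigma$-compact for every $a\in\mathbb R$.

**Theorem 3.2.** *Let $\mathcal M$ be $\sigma$-compact, and let $\rho\ge c$ be exhaustible. Then some uniformly good algorithm has profile at most $\rho$.*

The proofs for this section are in Appendix B. Write $\mathcal M$ as an increasing union of compact sets $\mathcal M_k$. For nonempty $S\subset\Pi$, define the compact set

$$
\mathcal A_k(S):=\{M'\in\mathcal M_k:\Delta_{M'}(\pi)\ge1/k\ \ \forall\pi\in S\}.
$$

At *level* $k$, the algorithm protects a candidate set $S$ against these models only. It does so with finitely many bounded statistics.

**Definition 3.3.** A *certificate of level $k$* is a triple $q=(S,w,G)$ consisting of a nonempty $S\subset\Pi$, an allocation $w$, and a finite nonempty $G\subset C_b(\mathsf O)^\Pi$, with the following property. For each $M'\in\mathcal A_k(S)$, some $g\in G$ satisfies $M'_\pi e^{g_\pi}\le1$ for all $\pi$. The *value* and *cost* of $q$ at $M$ are

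$$
V_q(M):=\min_{g\in G}\sum_\pi w_\pi M_\pi g_\pi\qquad\text{and}\qquad C_q(M):=\langle w,\Delta_M\rangle.
$$

Both $V_q$ and $C_q$ are continuous, however irregular $c$ may be. Restricting attention to certificates loses nothing.

**Lemma 3.4.** *For every $M\in\mathcal M$, $a>c(M)$, and $k$, there is a certificate $q$ of level $k$ with $S=\Pi^\star(M)$, $V_q(M)>1$, and $C_q(M)<a$.*

The certificate may put very large weights on $\Pi^\star(M)$, and it may work only in a very small neighborhood of $M$. Exhaustibility lets us control these effects with one schedule for the whole class.

**Lemma 3.5.** *Under the hypotheses of Theorem 3.2, there are finite sets $\mathcal Q_k$ of certificates of level $k$, and numbers $\delta_k\in(0,1]$, with the following property. Whenever $\rho(M)<a$, for all sufficiently large $k$ some $q\in\mathcal Q_k$ has*

$$
S=\Pi^\star(M),\qquad V_q(M)\ge1+4\delta_k,\qquad C_q(M)<a.
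$$

Choose an increasing sequence $L_k\ge\max\{k,|\Pi|,1/\delta_k\}$ that also bounds three quantities associated with $\mathcal Q_k$: the number of triples $(q,g,\pi)$, each total weight $\sum_\pi w_\pi$, and each norm $\|g_\pi\|_{\sup}$. Let $k(j)$ be the largest $k$ with $L_k\le j^{1/100}$. Then $k(j)\to\infty$. The growth is slow enough that every level in use can be resolved with a negligible number of samples.

**Definition 3.6.** The *$j$th screen* outputs $\Pi$ if $k(j)$ is undefined. Otherwise, with $k=k(j)$, it proceeds as follows, using fresh samples.

1. Sample each decision $\lceil\sqrt j\rceil$ times, and let $\hat M$ be the tuple of empirical laws. Set $\hat S:=\{\pi:\Delta_{\hat M}(\pi)\le j^{-1/10}\}$.
2. Among the certificates in $\mathcal Q_k$ with $S=\hat S$ and $V_q(\hat M)\ge1+3\delta_k$, select $q=(\hat S,w,G)$ minimizing $C_q(\hat M)$, breaking ties in a fixed order. If there is none, output $\Pi$.
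3. Sample each $\pi$ a further $\lceil w_\pi j\rceil$ times, obtaining observations $o_{\pi,t}$. Output $\hat S$ if $\sum_{\pi,t}g_\pi(o_{\pi,t})\ge j$ for all $g\in G$. Otherwise, output $\Pi$.

Let $S_j$ be the output and $s_j(M)$ the expected regret of this screen.

**Lemma 3.7.** *The $j$th screen takes $O(j^2)$ rounds, and the following hold for each $M\in\mathcal M$.*

*(a) For all sufficiently large $j$, $\mathbf P_M(S_j\cap\Pi^\star(M)=\emptyset)\le e^{-j}$.*

*(b) If $\rho(M)<\infty$, then $\mathbf P_M(S_j\ne\Pi^\star(M))=O(j^{-10})$ and $\limsup_js_j(M)/j\le\rho(M)$.*

The algorithm of Theorem 3.2 runs in epochs $i=1,2,\dots$. In epoch $i$, it performs the $i$th screen. It then runs a fresh copy of UCB on the decisions in $U_i$ for $T_i$ rounds, where

$$
U_i:=\bigcup_{\sqrt i\le j\le i}S_j\qquad\text{and}\qquad T_i:=\lceil e^{i^2/2-i}\rceil.\tag{3}
$$

The set $U_i$ misses all optimal decisions only if every screen in the union does. Thus the error exponents of the screens add, just as their costs do. This remains true when successive screens use very different allocations, so we never need the solution of (2) to be unique.

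### 3.1 Worked Demonstration

Consider two Bernoulli arms whose means lie in

$$
\{(\theta,\tfrac14):\theta\in[\tfrac13,\tfrac12]\}\ \cup\ \{(\theta,2\theta-\tfrac13):\theta\in[\tfrac13,\tfrac12]\},
$$

and let $M=(\frac13,\frac14)$. The only other model with the same first mean is the tie $(\frac13,\frac13)$. Hence $\mathrm{Alt}(M)=\emptyset$ and $c(M)=0$.

No finite number of samples from arm 1 excludes all of the models $(\frac13+h,\frac13+2h)$ with $h>0$, and arm 2 is better in each of them. A learner that insists on excluding all of them must sample arm 2 order $\log n$ times. At level $k$, however, only $h\ge1/k$ matters. These models are excluded by arm 1 alone once its estimation error is much smaller than $1/k$. Letting $k$ grow slowly gives regret $o(\log n)$ at $M$, while each fixed $h>0$ is eventually protected against.

## 4 Existence and Nonexistence of Instance-Optimal Algorithms

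In Section 4.1, we show that the condition in Theorem 3.2 is necessary. We verify it for several families of classes in Section 4.2, and exhibit a class where it fails in Section 4.3. The proofs are in Appendix C.

### 4.1 A Characterization

**Theorem 4.1.** *Let $\mathcal M$ be $\sigma$-compact in total variation, and let $b:\mathcal M\to[0,\infty]$. A uniformly good algorithm with profile at most $b$ exists if and only if $c\le\rho\le b$ for some exhaustible $\rho$. Moreover, the following are equivalent.*

1. *An instance-optimal algorithm exists.*
2. *The function $c$ is a pointwise limit of TV-continuous functions on $\mathcal M$.*
3. *The function $c$ is exhaustible.*

The hypothesis on $\mathcal M$ holds for every TV-continuous family indexed by an $F_\sigma$ subset of $\mathbb R^d$. Even when the three conditions fail, the constant $c(M)$ cannot be improved at any instance.

**Corollary 4.2.** *Let $\mathcal M$ be $\sigma$-compact.*

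*(a) For every Borel probability measure $\nu$ on $\mathcal M$, some uniformly good algorithm attains $c(M)$ for $\nu$-almost every $M$. In particular, $c$ can be attained on any prescribed countable set.*

*(b) If $\mathcal M$ is $\sigma$-compact in total variation and has no instance-optimal algorithm, then every uniformly good algorithm is dominated: another has a profile that is nowhere larger and somewhere smaller.*

### 4.2 Classes on Which the Bound Is Attained

Below, *definable* means definable in a fixed o-minimal expansion of the real field. Sets specified by first-order formulas in definable sets are definable. Every definable set is a finite union of locally closed cells, and so is $\sigma$-compact [18]. Semialgebraic sets, $\exp$, $\log$, and real-analytic functions restricted to compact boxes are all definable in one such structure [19].

**Theorem 4.3.** *An instance-optimal algorithm exists in each of the following cases.*

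*(a) $\mathcal M=\{M^\theta:\theta\in\Theta\}$, where $\theta\mapsto M^\theta$ is continuous, and the set $\Theta\subset\mathbb R^d$, the means $\mu_{M^\theta}(\pi)$, and the possibly infinite divergences $\mathrm{KL}(M^\theta_\pi\|M^{\theta'}_\pi)$ are definable.*

*(b) $\mathsf O=[0,1]$, $r(o)=o$, and $\mathcal M$ consists of all models whose mean vector lies in a definable set $\Theta\subset[0,1]^\Pi$.*

*(c) $\mathcal M$ is compact and each of its models has exactly one optimal decision.*

Cases (a) and (b) permit arbitrary ties. Case (a) contains every semialgebraic class with finitely many outcomes, and unit-variance Gaussian bandits with any semialgebraic set of means. It also contains finite-horizon tabular MDPs with Bernoulli rewards, with $\Pi$ the deterministic Markov policies, under any semialgebraic constraint on the parameters. Examples are low-rank, linear, and factored structure. Case (b) contains linear, Lipschitz, unimodal, sparse, and low-rank bandits with completely unknown reward distributions on $[0,1]$.

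Several works [9, 21] use a variant of (2) in which a finite weight on the optimal decisions must handle all competitors at once:

$$
c^+(M):=\inf\{\langle w,\Delta_M\rangle:D_w(M,M')\ge1\ \text{ for all } M'\in\mathcal M\text{ with }\Pi^\star(M')\cap\Pi^\star(M)=\emptyset\}.
$$

We always have $c^+\ge c$. In Section 3.1, $c^+(M)>0=c(M)$, and Theorem 4.3(a) applies. So $c^+$ is not in general a lower bound for uniformly good algorithms. It can, however, be attained without any assumption on ties.

**Proposition 4.4.** *Suppose $\mathcal M$ is a countable union of compact sets, on each of which $M\mapsto\mathrm{KL}(M_\pi\|M'_\pi)\in[0,\infty]$ is continuous for all $\pi$ and $M'\in\mathcal M$. Then some uniformly good algorithm has profile at most $c^+$.*

### 4.3 A Smooth Class on Which It Is Not

**Theorem 4.5.** *There is a $C^\infty$ curve $\gamma:[0,3]\to[\frac14,\frac34]^2$ with the following property. Let $\mathcal M$ be the class of two-armed Bernoulli bandits whose means lie on $\gamma$. For every uniformly good algorithm, uncountably many $M\in\mathcal M$ satisfy*

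$$
c(M)=0\qquad\text{and}\qquad\limsup_n\frac{\mathrm{Reg}_n(M)}{\log n}\ge\frac17.
$$

This class is compact, one-dimensional, and has bounded likelihood ratios. By Theorem 4.3(a), no real-analytic curve has this property. By Theorem 4.3(c), any compact example must contain ties. The failure itself occurs at models with a unique optimal arm and a gap of at least $1/12$.

## 5 Related Work

Instance-optimal algorithms were first given for unstructured parametric bandits [2, 14], and later for arbitrary bounded rewards [12]. Graves and Lai [11] treat controlled Markov chains, which are more general than our independent observations. They allow several optimal control laws, and their upper bound assumes a compact parameter space and continuity conditions.

For structured bandits, Lattimore and Szepesvári [16] solve the linear case. Combes, Magureanu, and Proutiere [4] treat general structures under uniqueness and continuity assumptions. Degenne, Shao, and Koolen [6] give saddle-point algorithms, and Van Parys and Golrezaei [20] treat convex structures with finitely supported rewards. Lattimore and Munos [15] study borderline two-armed instances related to Section 3.1. Boone [1] handles multiple optimal policies and a discontinuous constant in communicating average-reward MDPs.

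The closest works are those of Dong and Ma [9] and Wagenmaker and Foster [21], on general interactive decision making. Both assume a unique optimal decision, along with quantitative conditions on divergences and covering numbers. The latter also provides finite-time guarantees, which we do not. The pattern of estimating, testing, and falling back on UCB comes from [9, 16]. To our knowledge, no necessary and sufficient condition for the existence of an instance-optimal algorithm was previously known.

Letting a decision tolerance vanish more slowly than the error in estimated values is a familiar way to handle ties. Jhaveri et al. [13] use it, under the name temperature decoupling, to obtain a limiting policy that retains every optimal action. We use such a separation to recover $\Pi^\star(M)$, and again to schedule the level $k$. Topological obstructions are classical in hypothesis testing. Cover [5] studies testing whether a mean is rational, and Dembo and Peres [7] relate testability to separation by $F_\sigma$ sets. The category argument in Theorem 4.5 is of this kind.

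## 6 Discussion

We have characterized when the Graves–Lai bound can be attained on all instances at once. Ties do not prevent this in definable classes, but they can in smooth ones.

Our results have limitations. They are asymptotic, and the sets $\mathcal Q_k$ come from compactness, so we obtain neither explicit lower-order terms nor an efficient algorithm. The upper bound requires only weak $\sigma$-compactness, while the converse uses $\sigma$-compactness in total variation. Finally, we assume finitely many decisions and independent episodes. Extending the characterization to controlled Markov chains is a natural next step.

## A Proofs for Section 2

**Proof of Proposition 2.1.** We use the data-processing argument of [8]. Let $S=\Pi^\star(M)$ and $b=\liminf_n\mathrm{Reg}_n(M)/\log n$. We may assume that $S\neq\Pi$ and $b<\infty$. Along a subsequence attaining $b$, the ratios $\mathbf E_MN_\pi(n)/\log n$ for $\pi\notin S$ are bounded. Pass to a further subsequence on which they converge to limits $u_\pi$. Fix $\epsilon>0$, and set $w_\pi=u_\pi+\epsilon$ off $S$ and $w_\pi=1$ on $S$.

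Let $M'\in\mathrm{Alt}(M)$, and let $B_n$ be the event that at least half of the first $n$ decisions lie in $S$. Every decision in $S$ is suboptimal under $M'$. So uniform goodness and Markov's inequality give $\mathbf P_M(B_n)\to1$ and $\mathbf P_{M'}(B_n)\le n^{-1+o(1)}$.

By the chain rule [17, Lemma 15.1], the left side below is the divergence between the two laws of the first $n$ rounds, with $0\cdot\infty=0$. Data processing then gives

$$
\sum_{\pi\notin S}\mathbf E_MN_\pi(n)\,\mathrm{KL}(M_\pi\|M'_\pi)\ge\mathbf P_M(B_n)\log\frac1{\mathbf P_{M'}(B_n)}-\log2\ge(1-o(1))\log n.
$$

Far along the subsequence, the left side is at most $D_w(M,M')\log n$. Thus $w$ is feasible in (2), and $c(M)\le b+\epsilon\sum_\pi\Delta_M(\pi)$. Let $\epsilon\to0$. $\square$

**Lemma A.1.** *The maps $M\mapsto\mu_M$ and $M\mapsto\Delta_M$ are weakly continuous, and each set $\{M:\Pi^\star(M)=S\}$ is $F_\sigma$. For every algorithm and every $n$, $\mathrm{Reg}_n$ is TV-continuous.*

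*Proof.* Along a weakly convergent sequence of models, the laws of $r$ converge weakly and so are tight. Their variances are at most $1$, so their means are bounded by Chebyshev's inequality. Hence their second moments are bounded, and the means converge by uniform integrability.

The set $\{\Pi^\star(M)=S\}$ is the union over $i\in\mathbb N$ of the closed sets on which $\Delta_M=0$ on $S$ and $\Delta_M\ge1/i$ off $S$.

Finally, coupling the observations round by round shows that

$$
|\mathbf E_MN_\pi(n)-\mathbf E_{M'}N_\pi(n)|\le n^2\max_{\pi'}\|M_{\pi'}-M'_{\pi'}\|_{\rm TV}.\qquad\square
$$

## B Proofs for Section 3

We first deduce the theorem from Lemma 3.7, and then prove the lemmas.

**Proof of Theorem 3.2.** On a $1$-sub-Gaussian bandit with gaps $d_\pi$, UCB [3] tuned for $T$ rounds has regret at most $3\sum_\pi d_\pi+\sum_{d_\pi>0}16\log(T)/d_\pi$ [17, Theorem 7.1].

Fix $M$ and write $S=\Pi^\star(M)$. There are finitely many subsets of $\Pi$, and $\log T_i\le i^2$. Conditionally on $U_i$, the regret of the $i$th UCB run is therefore:

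- zero, if $U_i=S$;
- at most $D_Mi^2$ for a constant $D_M$, if $U_i$ meets $S$;
- at most $T_i\max\Delta_M$, in all cases.

So the expected regret $e_i$ of epoch $i$ satisfies

$$
e_i\le s_i(M)+D_Mi^2\,\mathbf P_M(U_i\ne S)+(\max\Delta_M)\,T_i\,\mathbf P_M(U_i\cap S=\emptyset).\tag{4}
$$

Each screen uses only its own fresh samples, so the outputs $S_j$ are independent. For large $i$, Lemma 3.7(a) yields

$$
\mathbf P_M(U_i\cap S=\emptyset)\le\exp\Big(-\sum_{\sqrt i\le j\le i}j\Big)\le e^{-i^2/2+\sqrt i/2}.
$$

By (3), the last term of (4) is $O(e^{-i/2})$, which is summable.

If round $n$ belongs to epoch $i\ge2$, then $\log n\ge\log T_{i-1}\ge((i-2)^2-1)/2$. Hence

$$
i\le I_n:=2+\lfloor\sqrt{2\log n+1}\rfloor.
$$

Since gaps are nonnegative, $\mathrm{Reg}_n(M)\le\sum_{i\le I_n}e_i$. For every $M$ we have $e_i=O(i^2)$, so $\mathrm{Reg}_n(M)=O(\log^{3/2}n)$. Thus the algorithm is uniformly good.

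Now suppose $\rho(M)<\infty$. By Lemma 3.7(b),

$$
\mathbf P_M(U_i\ne S)\le\sum_{j\ge\sqrt i}\mathbf P_M(S_j\ne S)=O(i^{-9/2}).
$$

So the middle term of (4) is also summable. Finally,

$$
\sum_{i\le I_n}s_i(M)\le(\rho(M)+o(1))\frac{I_n^2}2=(\rho(M)+o(1))\log n.\qquad\square
$$

### B.1 Supplemental Lemmas for Section 3

**Proof of Lemma 3.4.** Let $S=\Pi^\star(M)$. Take an allocation feasible in (2) with cost below $a$, and multiply it by a factor slightly larger than $1$. This gives $w^0$ with $\langle w^0,\Delta_M\rangle<a$ and $D_{w^0}(M,\cdot)>1$ on $\mathrm{Alt}(M)$.

For each integer $W\ge1$, let $w^W$ equal $W$ on $S$ and $w^0$ off $S$. This changes neither the cost at $M$ nor the values of $D$ on $\mathrm{Alt}(M)$. By lower semicontinuity, the sets

$$
Z_W:=\{M'\in\mathcal A_k(S):D_{w^W}(M,M')\le1\}
$$

are compact, and they decrease in $W$.

Suppose $M'$ lies in all of them. Then $M'_\pi=M_\pi$ for $\pi\in S$. These decisions are suboptimal under $M'$, so $M'\in\mathrm{Alt}(M)$. This contradicts the choice of $w^0$. Therefore some $Z_W$ is empty. Set $w=w^W$.

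For each $M'\in\mathcal A_k(S)$, we now have $D_w(M,M')>1$. By (1), some $g\in C_b(\mathsf O)^\Pi$ satisfies

$$
\sum_\pi w_\pi M_\pi g_\pi>1\qquad\text{and}\qquad M'_\pi e^{g_\pi}<1\quad\forall\pi.
$$

The second condition is open in $M'$. By compactness, finitely many such $g$ serve all of $\mathcal A_k(S)$. Let $G$ consist of these. If $\mathcal A_k(S)$ is empty, let $G$ consist of one tuple of sufficiently large constants. $\square$

**Proof of Lemma 3.5.** For rational $a$ and nonempty $S$, the set $\{\rho<a\}\cap\{\Pi^\star=S\}$ is $\sigma$-compact, by exhaustibility and Lemma A.1. Decompose each of these sets into countably many compact pieces. Enumerate all the pieces as $K_1,K_2,\dots$, with associated labels $(a_m,S^m)$. On $K_m$, we have $c\le\rho<a_m$.

Fix $k$. For each $m\le k$ and $M\in K_m$, Lemma 3.4 gives a level-$k$ certificate $q$ with set $S^m$, and a number $\delta\in(0,1]$, such that

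$$
V_q(M)>1+4\delta\qquad\text{and}\qquad C_q(M)<a_m.
$$

Both inequalities persist on a neighborhood of $M$. Cover each $K_m$ with $m\le k$ by finitely many of its neighborhoods. Let $\mathcal Q_k$ be the set of certificates used, and let $\delta_k$ be the smallest $\delta$ used (or $1$, if there are none).

If $\rho(M)<a$, then $M\in K_m$ for some $m$ with $a_m<a$. The claim then holds for all $k\ge m$. $\square$

**Proof of Lemma 3.7.** Write $k=k(j)$, $L=L_k\le j^{1/100}$, and $\delta=\delta_k\ge1/L$. The screen takes at most $|\Pi|(\sqrt j+2)+Lj=O(j^2)$ rounds.

*Part (a).* Take $j$ large enough that $M\in\mathcal M_k$ and every positive gap of $M$ is at least $1/k$. The output misses $\Pi^\star(M)$ only if $\hat S$ misses it and the test in Step 3 passes.

Condition on samples from Step 1 for which $\hat S$ misses $\Pi^\star(M)$ and a certificate is selected. Then $M\in\mathcal A_k(\hat S)$, so some $g\in G$ has $M_\pi e^{g_\pi}\le1$ for all $\pi$. By independence,

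$$
\mathbf E_M\exp\Big(\sum_{\pi,t}g_\pi(o_{\pi,t})\Big)\le1.
$$

By Markov's inequality, the test passes with probability at most $e^{-j}$.

*Part (b).* Fix $a>\rho(M)$ and put $\sigma=j^{-1/5}$. Let $\mathcal E$ be the event that, in Step 1, the empirical means of $r$ and of every function $g_\pi$ appearing in $\mathcal Q_k$ are within $\sigma$ of their expectations, for every $\pi$. The sub-Gaussian tail bound and Hoeffding's inequality give

$$
\mathbf P_M(\mathcal E^c)\le4L\exp\Big(-\frac{\sqrt j\,\sigma^2}{2L^2}\Big)\le4L\exp(-j^{2/25}/2).\tag{5}
$$

On $\mathcal E$, the gaps are estimated to within $2\sigma$. The threshold $j^{-1/10}$ tends to zero and eventually exceeds $2\sigma$. Hence $\hat S=\Pi^\star(M)$ on $\mathcal E$ for all large $j$. Moreover, on $\mathcal E$, every $q\in\mathcal Q_k$ satisfies

$$
|V_q(\hat M)-V_q(M)|\le L\sigma\le\delta\qquad\text{and}\qquad|C_q(\hat M)-C_q(M)|\le2L\sigma.
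$$

For large $j$, the certificate provided by Lemma 3.5 is therefore eligible in Step 2. It follows that the selected certificate $q$ satisfies

$$
V_q(M)\ge1+2\delta\qquad\text{and}\qquad C_q(M)\le a+4L\sigma.\tag{6}
$$

Condition on samples from Step 1 for which $\mathcal E$ holds, and fix $g\in G$. Rounding up the sample sizes changes the mean of the test statistic by at most $L^2$. Since $L^3\le j$, this mean is at least $j(1+2\delta)-L^2\ge j(1+\delta)$.

The statistic is a sum of at most $2Lj$ independent terms in $[-L,L]$. By Hoeffding's inequality and a union bound over $G$, the test fails with probability at most

$$
L\exp\Big(-\frac{j\delta^2}{4L^3}\Big)\le L\exp\Big(-\frac j{4L^5}\Big).
$$

Together with (5), this proves that $\mathbf P_M(S_j\ne\Pi^\star(M))=O(j^{-10})$.

Step 1 has regret $O(\sqrt j)$. By (6), Step 3 has regret at most $j(a+4L\sigma)+O(1)$ on $\mathcal E$. Its contribution on $\mathcal E^c$ is $O(j^2)\,\mathbf P_M(\mathcal E^c)=o(1)$. Since $L\sigma\to0$, we obtain $\limsup_js_j(M)/j\le a$. Let $a\downarrow\rho(M)$. $\square$

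## C Proofs for Section 4

We use the following observation several times. If the functions $f_n$ are continuous and $f=\limsup_nf_n$, then

$$
\{f<a\}=\bigcup_{b\in\mathbb Q,\ b<a}\ \bigcup_{N}\ \bigcap_{n\ge N}\{f_n\le b\}\quad\text{is }F_\sigma.\tag{7}
$$

**Proof of Theorem 4.1.** The class is weakly $\sigma$-compact, so sufficiency in the first claim is Theorem 3.2.

Conversely, let $\rho\le b$ be the profile of a uniformly good algorithm. Proposition 2.1 gives $\rho\ge c$. By Lemma A.1 and (7), each set $\{\rho<a\}$ is $F_\sigma$ in total variation. It is therefore a countable union of TV-compact sets, and these are weakly compact. So $\rho$ is exhaustible.

If statement 1 holds, then $c=\lim_n\mathrm{Reg}_n/\log n$, which gives statement 2. Statement 2 implies statement 3 by (7) and the same compactness argument. Statement 3 implies statement 1 by Theorem 3.2 with $\rho=c$, together with Proposition 2.1. $\square$

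**Proof of Corollary 4.2.** *Part (a).* We first check that $c$ is Borel. By slightly increasing an allocation, we see that $c(M)<a$ if and only if there are a set $S$ and a rational allocation $w$ such that $\Pi^\star(M)=S$, $\langle w,\Delta_M\rangle<a$, and $M$ lies outside the first projection of

$$
\Big\{(N,N')\in\mathcal M^2:\ N'_\pi=N_\pi\ \ \forall\pi\in S,\ \ \min_{\pi\in S}\Delta_{N'}(\pi)>0,\ \ D_w(N,N')\le1\Big\}.
$$

This set is $\sigma$-compact, and so is its projection. Hence $\{c<a\}$ is Borel.

By inner regularity, for each rational $a$ there is a $\sigma$-compact set $F_a\subset\{c<a\}$ with $\nu(\{c<a\}\setminus F_a)=0$. Define $\rho(M):=\inf\{a\in\mathbb Q:M\in F_a\}$. Then $\rho\ge c$, with equality $\nu$-almost everywhere. Also, $\{\rho<b\}=\bigcup_{a<b}F_a$, so $\rho$ is exhaustible. Apply Theorem 3.2. For a countable set, choose $\nu$ with an atom at each of its points.

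*Part (b).* The profile of any uniformly good algorithm is exhaustible, as shown above, and by assumption it exceeds $c$ at some $M_0$. Lower its value at $M_0$ to $c(M_0)$. This adds at most one point to each sublevel set, so Theorem 3.2 applies to the resulting function. $\square$

**Proof of Theorem 4.3.** In each case, we show that $\mathcal M$ is $\sigma$-compact and $c$ is exhaustible. Theorem 3.2 and Proposition 2.1 then conclude.

*Case (a).* The condition $M^{\theta'}_\pi=M^\theta_\pi$ says that a definable divergence vanishes. So (2) expresses $c(M^\theta)<a$ by a first-order formula in definable sets. Therefore $\Theta$ and $\{\theta:c(M^\theta)<a\}$ are $\sigma$-compact. So are their continuous images $\mathcal M$ and $\{c<a\}$.

*Case (b).* The space $\mathcal N$ of all models on $[0,1]$ is weakly compact. Hence the preimage of any definable set under $M\mapsto\mu_M$ is $\sigma$-compact. In particular, $\mathcal M$ is $\sigma$-compact.

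For a law $P$ on $[0,1]$, let

$$
\kappa_P(\lambda):=\min\{\mathrm{KL}(P\|Q):Qr=\lambda\}.
$$

By compactness, the minimum exists and $\kappa_P$ is lower semicontinuous. It is convex because $\mathrm{KL}$ is. It is finite on $(0,1)$, since each such mean is attained by a mixture giving positive weight to $P$. A function with these three properties is continuous from $[0,1]$ to $[0,\infty]$.

Fix $S$. For $\mu\in\Theta$ with set of maximizers $S$, let

$$
\Lambda(\mu):=\{\lambda\in\Theta:\lambda=\mu\text{ on }S,\ \max\lambda>\max\mu\}.
$$

For a model with $\Pi^\star(M)=S$, an allocation $w$ is feasible in (2) exactly when

$$
F_{M,w}(\lambda):=\sum_{\pi\notin S}w_\pi\kappa_{M_\pi}(\lambda_\pi)\ge1\qquad\forall\lambda\in\Lambda(\mu_M).
$$

We claim that a model $M\in\mathcal M$ has $\Pi^\star(M)=S$ and $c(M)<a$ if and only if, for some rational allocation $w$ and some finite union $B\subset[0,1]^\Pi$ of closed rational boxes, both of the following hold.

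1. The set of maximizers of $\mu_M$ is $S$, and $\Lambda(\mu_M)\subset B$.
2. $\langle w,\Delta_M\rangle<a$, and $F_{M,w}>1$ on $B$.

Sufficiency is immediate. For necessity, choose a rational $w$ of cost below $a$ with $F_{M,w}\ge1+\epsilon$ on $\Lambda(\mu_M)$, for some $\epsilon>0$. By continuity, this bound holds on the compact closure of $\Lambda(\mu_M)$. Cover that closure by finitely many rational boxes inside the relatively open set $\{F_{M,w}>1\}$.

The first condition is a definable condition on $\mu_M$, so it specifies a $\sigma$-compact set. The second is open in $M$. Indeed, $F_{M,w}>1$ fails somewhere on $B$ precisely when $M$ lies in the first projection of the compact set

$$
\Big\{(N,N')\in\mathcal N^2:\ \mu_{N'}\in B,\ \ \sum_{\pi\notin S}w_\pi\mathrm{KL}(N_\pi\|N'_\pi)\le1\Big\}.
$$

Taking the countable union over $(S,w,B)$ shows that $\{c<a\}$ is $\sigma$-compact.

*Case (c).* The second-smallest gap is continuous and positive on $\mathcal M$, so it is at least $1/k$ for some $k$. Take $\mathcal M_k=\mathcal M$. Then $\mathrm{Alt}(N)\subset\mathcal A_k(\Pi^\star(N))$ for every $N\in\mathcal M$.

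Suppose $c(M)<a$, and let $q=(S,w,G)$ be given by Lemma 3.4. Every $N$ near $M$ has $\Pi^\star(N)=S$, $V_q(N)>1$, and $C_q(N)<a$. For $N'\in\mathrm{Alt}(N)$, Definition 3.3 and (1) give $D_w(N,N')\ge V_q(N)>1$. So $c(N)<a$. Thus $\{c<a\}$ is open, and hence $\sigma$-compact. $\square$

**Proof of Proposition 4.4.** The set $\{c^+<a\}$ is the union, over sets $S$ and rational allocations $w$, of

$$
\{\Pi^\star(M)=S\}\ \cap\ \{\langle w,\Delta_M\rangle<a\}\ \cap\bigcap_{M':\,\Pi^\star(M')\cap S=\emptyset}\{D_w(M,M')\ge1\}.
$$

The first two sets are $F_\sigma$. The last intersection is closed within each of the given compact sets. So $c^+$ is exhaustible, and Theorem 3.2 applies. $\square$

**Proof of Theorem 4.5.** We proceed in three steps.

**Step 1: The curve.** Let $C\subset[0,1]$ be the middle-thirds Cantor set. Let $J_0$ and $J_1$ be the unions of the open intervals removed at even and odd stages, respectively. Every point of $C$ is a limit of removed intervals of each parity.

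Every open subset of $\mathbb R$ is the positivity set of a nonnegative $C^\infty$ function. So we may choose smooth $u,v\ge0$ on $\mathbb R$ with

$$
\{u>0\}=J_0,\qquad\{v>0\}=J_1,\qquad\int u=\tfrac16,\qquad\max v\le\tfrac14.
$$

For $t\in[0,1]$, set

$$
x(t):=\tfrac13+\int_0^tu\qquad\text{and}\qquad\gamma(t):=(x(t),\,x(t)+v(t)).
$$

Then $\gamma(1)=(\frac12,\frac12)$, and all derivatives of $\gamma$ vanish there. On $[1,2]$, let $\gamma$ traverse the segment to $(\frac12,\frac14)$. On $[2,3]$, let it traverse the segment to $(\frac13,\frac14)$. Use smooth parametrizations whose derivatives all vanish at the endpoints. The resulting curve is $C^\infty$ and lies in $[\frac14,\frac34]^2$.

**Step 2: The Graves–Lai constant.** Let $E=x(C)$ and $T=x(J_1)$. The function $x$ is constant on the closure of each component of $J_1$, and the endpoints of these components lie in $C$. So $T$ is a countable subset of $E$. It is dense in $E$, because components of $J_1$ accumulate at every point of $C$.

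Components of $J_0$ also accumulate at every point of $C$, and $x$ takes different values at the two ends of each. Hence the compact set $E$ has no isolated points.

For $\theta\in E$, let $M^\theta\in\mathcal M$ have means $(\theta,\frac14)$. The second arm is strictly better at $\gamma(t)$ exactly when $t\in J_1$. Therefore $\mathrm{Alt}(M^\theta)$ is empty, and $c(M^\theta)=0$, for $\theta\in E\setminus T$.

For $\theta\in T$, there is an alternative whose second mean lies in $(\theta,\frac34]$. Hence

$$
c(M^\theta)\ge\frac{\theta-\frac14}{\mathrm{KL}(\mathrm{Ber}(\frac14)\|\mathrm{Ber}(\frac34))}\ge\frac1{6\log3}>\frac17.
$$

**Step 3: Category.** Let $\rho$ be the profile of a uniformly good algorithm, and let

$$
H:=\{\theta\in E:\rho(M^\theta)<\tfrac17\}.
$$

By Lemma A.1 and (7), $H$ is a countable union of closed subsets of $E$. By Proposition 2.1 and Step 2, each of them avoids the dense set $T$, so each is nowhere dense in $E$. The set $T$ is also meager, since it is countable and $E$ has no isolated points.

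By the Baire category theorem, $E\setminus(H\cup T)$ is uncountable. Every $\theta$ in this set satisfies $c(M^\theta)=0$ and $\rho(M^\theta)\ge\frac17$. $\square$
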